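# Level Sets as Metrically Regular Images: Sharp Smoothness Thresholds in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g$ be a mapping between real Banach spaces whose derivative at a zero $\bar y$ is surjective, with a kernel that need not be complemented. We ask whether $g^{-1}(0)$ is, near $\bar y$, the image of an open subset of a Banach space under a restrictively metrically regular mapping. Such a parametrization exists and can be chosen strictly differentiable at the reference point if $\nabla^2g$ is Dini continuous near $\bar y$. It can be chosen $C^1$ if $\nabla^3g$ is Dini continuous, and analytic if $g$ is analytic. For every concave modulus of continuity violating the Dini condition, the first two statements fail for suitable mappings on $\ell_1$. We also construct a $C^\infty$ mapping on $\ell_1$, with everywhere surjective derivative, whose zero set has no $C^2$ parametrization at any point. The main tools are Bernstein polynomials in infinitely many variables, inequalities on the discrete cube, and Ekeland's variational principle.

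**Keywords** Variational analysis · Restrictive metric regularity · Set images · Implicit function theorem · Uncomplemented kernels · Nonlinear liftings

**Mathematics Subject Classifications (2020)** Primary 49J53 · 58C15; Secondary 46B80 · 46G05 · 41A36

## 1 Introduction

This paper compares two ways of describing a surface in a Banach space: as the *inverse image* of a point and as the *direct image* of a linear space. Metric regularity supplies the nondegeneracy condition for both. For an inverse image $g^{-1}(0)$ it is the Lyusternik–Graves condition that the derivative of $g$ be surjective. For a direct image $f(X)$ it is *restrictive metric regularity* (RMR), that is, metric regularity of $f$ onto its own image, introduced by Mordukhovich and Wang [14]. Mordukhovich, Nam, and Wang [13] used versions of this property to compute generalized normals to images of both kinds.

Their parallel treatment raises a question that, to our knowledge, has not been considered. *Is every level set satisfying the Lyusternik–Graves condition locally the image of a strictly differentiable, or smooth, RMR mapping?* The parameter space may be any Banach space, and the mapping need not be injective.

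When the kernel of the derivative is complemented, the implicit function theorem gives a positive answer with no loss of smoothness. The regular value and rank theorems in [2, 6] rest on splitting assumptions of this kind. Without them, the Bartle–Graves theorem [1] and its nonlinear extensions [4, 5] provide continuous right inverses, but not the Lipschitz estimates that strict differentiability requires. That approach cannot be repaired in general: by Godefroy and Kalton [7], a linear surjection onto a separable Banach space has a Lipschitz right inverse only if its kernel is complemented.

We show that additional smoothness of $g$ can replace complementation, and we determine how much is needed in the class of all Banach spaces. Let $\omega$ be a concave modulus of continuity, and consider level sets of mappings with surjective derivative.

- All level sets of class $C^{2,\omega}$ have *strictly differentiable* RMR parametrizations if and only if $\int_0^1\omega(t)\,dt/t<\infty$.
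- All level sets of class $C^{3,\omega}$ have $C^1$ RMR parametrizations if and only if the same condition holds.
- Level sets of class $C^\infty$ need not have $C^2$ RMR parametrizations, whereas analytic level sets have analytic ones.

In particular, $C^{2,\alpha}$ with $\alpha>0$ suffices for the first conclusion and $C^2$ does not. Likewise, $C^{3,\alpha}$ suffices for the second and $C^3$ does not.

The proofs reduce the question to lifting smooth mappings on $\ell_1(\Gamma)$ through linear surjections. Liftings of classical spaces of vector functions were studied by Kaballo [9]. Here the estimates must be independent of the number of variables. Our construction is related to the simulation of a coin with bias $f(p)$ from a coin with bias $p$. For that scalar problem, Nacu and Peres [15] and Holtz, Nazarov, and Peres [8] connected the smoothness of $f$ with the decay of series of Bernstein polynomials. We also use Butzer's combinations of such polynomials [3] and Lindeberg's replacement argument. The negative results borrow the reduction of $L_1$-valued inequalities on the cube to inequalities for sets, as in Khot and Naor [10], and the use of rough norms, as in Leach and Whitfield [11]. The positive analytic case is a routine consequence of the structure of polynomials on $\ell_1$ (cf. [17]) and is included for comparison.

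Section 2 collects definitions and standard tools. Section 3 constructs the liftings, and Section 4 converts them into parametrizations. Section 5 establishes inequalities for $L_1$-valued functions, from which the negative results are derived in Section 6.

All spaces are real Banach spaces unless stated otherwise. We write $\mathbb B$ for the closed unit ball, $\nabla^k$ for the $k$th Fréchet derivative, and $\mathbb E$ for expectation. The unit vectors of $\ell_1(\Gamma)$ are $e_\gamma$, and $\ell_1:=\ell_1(\mathbb N)$. Products carry the sum norm.

## 2 Parametrizations, Liftings, and Smoothness Classes

A mapping $f\colon E_1\to E_2$ between metric spaces is *metrically regular around* $\bar x$ if there is $\mu>0$ such that
$$\operatorname{dist}\big(x;f^{-1}(y)\big)\le\mu\,d\big(f(x),y\big)$$
for all $x\in E_1$ near $\bar x$ and $y\in E_2$ near $f(\bar x)$. A mapping between Banach spaces is *strictly differentiable* at $\bar x$ if the Lipschitz constant of $f-\nabla f(\bar x)$ on $\bar x+r\mathbb B$ tends to zero with $r$.

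**Definition 2.1** (parametrizations) Let $\bar y\in M\subset Y$. A *parametrization* of $M$ at $\bar y$ is a mapping $f\colon U\to M$, defined on an open neighborhood $U$ of the origin in some Banach space, such that $f(0)=\bar y$ and $f\colon U\to M$ is metrically regular around $0$. We call it *strictly differentiable* if it is so at $0$ as a mapping into $Y$. We call it $C^k$ or *analytic* if it is so near $0$.

Thus $f$ is a parametrization exactly when it has the RMR property around $0$ and its image is a neighborhood of $\bar y=f(0)$ in $M$. We say that $\bar y$ is a *regular zero* of $g\colon Y\to Z$ if $g$ is $C^1$ near $\bar y$, $g(\bar y)=0$, and $\nabla g(\bar y)Y=Z$.

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is a *Dini modulus* if
$$\int_0^1\frac{\omega(t)}t\,dt<\infty,\qquad\text{equivalently}\qquad\sum_{k=0}^\infty\omega\big(2^{1-k/2}\big)<\infty.\tag{2.1}$$
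A $C^k$ mapping $h$ is of class $C^{k,\omega}$ on a ball if $\|\nabla^kh(x)-\nabla^kh(x')\|\le C\omega(\|x-x'\|)$ there. We denote by $\|h\|_{k,\omega}$ the least such $C$ that also bounds $h,\nabla h,\dots,\nabla^kh$ on the ball. A mapping is *analytic* near $0$ if it has the form $\sum_kH_k(x,\dots,x)$, where $H_k$ is $k$-linear and $\sum_k\|H_k\|r^k<\infty$ for some $r>0$.

We use three standard results; see [12, Theorems 1.57, 1.60, and 2.26] for their basic forms.

- *Lyusternik–Graves theorem.* A mapping that is strictly differentiable at a point, with surjective derivative, is metrically regular around it.
- *Inverse mapping theorem.* If that derivative is an isomorphism, the mapping has a local inverse, strictly differentiable at the image point. The inverse is locally $C^1$, analytic, or has a uniformly continuous derivative whenever the mapping has the same property.
- *Ekeland's principle.* If $N\colon\rho\mathbb B\to[0,A]$ is continuous, there is $\bar v$ with $\|\bar v\|\le\rho/2$ such that $N(v)\le N(\bar v)+(2A/\rho)\|v-\bar v\|$ on $\rho\mathbb B$.

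Given a bounded linear surjection $Q\colon W\to Z$, a *lifting* of a $Z$-valued mapping $h$ is a $W$-valued mapping $\psi$ with $Q\psi=h$. By the open mapping theorem, there is $c_Q>0$ such that every $z\in Z$ has a preimage of norm at most $c_Q\|z\|$. Lifting the unit vectors shows that every bounded linear surjection onto $\ell_1$ has a bounded linear right inverse. Finally, every Banach space is the image of some $\ell_1(\Gamma)$ under an operator of norm at most one, and $\Gamma=\mathbb N$ suffices for separable spaces.

## 3 Liftings of Smooth Mappings on $\ell_1(\Gamma)$

Throughout this section, $Q\colon W\to Z$ is a bounded linear surjection, and $V$ is the open ball of radius $6$ about the origin of the domain space.

We begin with a second-order expansion for averages of independent vectors. In $\ell_1$ such averages need not be small in norm, so Taylor's formula cannot be applied to them directly. Instead we compare $n$ steps of size $1/n$ with one step of size $1/\sqrt n$.

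**Lemma 3.1** (second-order expansion in arbitrary Banach spaces) *Let $h\colon V\to Z$ satisfy $\|h\|_{2,\omega}\le1$, let $x\in\mathbb B$, and let $\xi_1,\dots,\xi_n$ be independent, countably valued random vectors with $\mathbb E\xi_j=0$ and $\|\xi_j\|\le2$. Then*
$$\Big\|\mathbb Eh\Big(x+\frac1n\sum_{j}\xi_j\Big)-h(x)-\frac1{2n^2}\sum_j\mathbb E\nabla^2h(x)(\xi_j,\xi_j)\Big\|\le\frac8n\,\omega\Big(\frac2{\sqrt n}\Big).\tag{3.1}$$

*Proof* Put $\sigma:=n^{-1/2}$ and $x_j:=x+(\xi_1+\dots+\xi_j)/n\in3\mathbb B$. If $G$ is $C^2$ near $3\mathbb B$, expand $G(x_i)$ at $x_{i-1}$ for each $i\le j$. The linear terms have mean zero, and hence
$$\|\mathbb EG(x_j)-G(x)\|\le\frac2n\sup_{3\mathbb B}\|\nabla^2G\|,\qquad 0\le j\le n.\tag{3.2}$$
Let $\Phi_j(y):=\mathbb E\nabla^2h(y)(\xi_j,\xi_j)$. For $y\in3\mathbb B$ and $0<t\le1$, Taylor's formula gives
$$\Big\|\mathbb Eh(y+t\xi_j)-h(y)-\frac{t^2}2\Phi_j(y)\Big\|\le2t^2\omega(2t).\tag{3.3}$$

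The mapping $G_j(y):=\mathbb Eh(y+\sigma\xi_j)-h(y)$ satisfies $\|\nabla^2G_j\|\le\omega(2\sigma)$ on $3\mathbb B$. Apply Eq. 3.2 to $G_j$, and use Eq. 3.3 with $t=\sigma$ at $x_{j-1}$ and at $x$. We obtain
$$\|\mathbb E\Phi_j(x_{j-1})-\Phi_j(x)\|\le\frac2{\sigma^2}\Big(\frac2n+4\sigma^2\Big)\omega(2\sigma)=12\,\omega(2\sigma).$$
Combining this with Eq. 3.3 for $t=1/n$ and $y=x_{j-1}$ yields
$$\Big\|\mathbb Eh(x_j)-\mathbb Eh(x_{j-1})-\frac1{2n^2}\Phi_j(x)\Big\|\le\frac8{n^2}\,\omega(2\sigma).$$
Summation over $j$ gives Eq. 3.1. □

Let $\Sigma:=\{0\}\cup\{\pm e_\gamma\mid\gamma\in\Gamma\}$, and let $\Delta\subset\ell_1(\Sigma)$ be the set of probability vectors on $\Sigma$. The mean of $m\in\Delta$ is $\overline m:=\sum_sm(s)s\in\ell_1(\Gamma)$.

**Theorem 3.2** (liftings over the simplex) *Let $\omega$ be a Dini modulus, and let $h\colon V\subset\ell_1(\Gamma)\to Z$ be of class $C^{2,\omega}$. Then there are a continuous mapping $P\colon\Delta\to W$ and a norm-continuous family of operators $P'(m)\colon\ell_1(\Sigma)\to W$ such that, for $m,m'\in\Delta$,*
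$$QP(m)=h(\overline m),\qquad P(m')-P(m)=\int_0^1P'\big(m+t(m'-m)\big)(m'-m)\,dt.\tag{3.4}$$
*Both $P$ and $P'$ are bounded by $C\|h\|_{2,\omega}$, where $C$ depends only on $\omega$ and $c_Q$.*

*Proof* We may assume that $\|h\|_{2,\omega}\le1$. Consider the Bernstein polynomials
$$B_n(m):=\mathbb Eh\Big(\frac{s_1+\dots+s_n}n\Big),$$
where the $s_i$ are independent with law $m$. By Eq. 3.2 we have $B_n(m)\to h(\overline m)$. Telescoping the combinations $2B_{2n}-B_n$ gives
$$h(\overline m)=(2B_2-B_1)(m)+\sum_{n=1,2,4,\dots}(B_n-3B_{2n}+2B_{4n})(m).\tag{3.5}$$
We represent each term by a polynomial with uniformly small coefficients.

Fix $s\in\Sigma^{4n}$ and divide its positions into $n$ consecutive quadruples. For $k=1,2$, select $k$ of the four positions uniformly at random, independently in each quadruple. Let $A_k$ be the average of the $kn$ selected entries, and let $\bar s$ be the average of all entries. Define
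$$v_n(s):=\mathbb Eh(A_1)-3\,\mathbb Eh(A_2)+2h(\bar s).$$
When the entries of $s$ are independent with law $m$, the mean of $v_n(s)$ is $(B_n-3B_{2n}+2B_{4n})(m)$.

For fixed $s$ we have $A_k=\bar s+\frac1n\sum_j\xi_j^{(k)}$, where $\xi_j^{(k)}$ is the selected average in the $j$th quadruple minus the average of that quadruple. For each $k$ these vectors satisfy the assumptions of Lemma 3.1. Let $d_1,\dots,d_4$ be the deviations of the entries of the $j$th quadruple from their average. Since $\sum_pd_p=0$, every symmetric bilinear mapping $H$ satisfies
$$\mathbb EH\big(\xi_j^{(2)},\xi_j^{(2)}\big)=\frac1{24}\sum_{p<q}H(d_p+d_q,d_p+d_q)=\frac1{12}\sum_pH(d_p,d_p)=\frac13\,\mathbb EH\big(\xi_j^{(1)},\xi_j^{(1)}\big).$$
The second-order terms in Eq. 3.1 therefore cancel in $v_n(s)$, and
$$\|v_n(s)\|\le\frac{32}n\,\omega\Big(\frac2{\sqrt n}\Big)\quad\text{for every }s\in\Sigma^{4n}.\tag{3.6}$$

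Choose $\widetilde v_n(s)\in Q^{-1}(v_n(s))$ with norm at most $c_Q\|v_n(s)\|$, and put
$$P_n(m):=\sum_{s\in\Sigma^{4n}}m(s_1)\cdots m(s_{4n})\,\widetilde v_n(s).$$
This is a continuous homogeneous polynomial of degree $4n$ on $\ell_1(\Sigma)$. By Eq. 3.6, both $P_n$ and $\nabla P_n$ are bounded on $\Delta$ by $128c_Q\,\omega(2/\sqrt n)$. Define a quadratic polynomial $P_0$ in the same way from the coefficients $2h((s_1+s_2)/2)-h(s_1)$.

By Eq. 2.1, the series $P:=P_0+P_1+P_2+P_4+\cdots$ and its termwise derivative $P'$ converge uniformly on $\Delta$, with the required bounds. The first identity in Eq. 3.4 follows from Eq. 3.5, and the second holds term by term. □

To return from the simplex to the ball, assign to $x\in\mathbb B\subset\ell_1(\Gamma)$ the vector $m_x\in\Delta$ given by
$$m_x(\pm e_\gamma):=\max\{\pm x_\gamma,0\},\qquad m_x(0):=1-\|x\|.$$
Then $\overline{m_x}=x$ and $\|m_x-m_{x'}\|\le2\|x-x'\|$, so $P(m_x)$ is a Lipschitz lifting of $h$. The next theorem removes its nonsmoothness at the origin and, at the cost of one more derivative, on a whole neighborhood.

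**Theorem 3.3** (differentiable liftings) *Let $\omega$ be a Dini modulus, and let $h$ map a neighborhood of the origin in $\ell_1(\Gamma)$ into $Z$, with $h(0)=0$ and $\nabla h(0)=0$. In each of the following cases, $h$ has a local lifting $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and the stated regularity:*

(i) *if $h$ is $C^{2,\omega}$, then $\psi$ is strictly differentiable at $0$;*

(ii) *if $h$ is $C^{3,\omega}$, then $\psi$ is $C^1$;*

(iii) *if $h$ is analytic, then $\psi$ is analytic.*

*Proof* After rescaling, we may assume that $h$ has the stated smoothness on $V$. For (i), take $P$ from Theorem 3.2 and set
$$\psi(x):=P(m_x)-P(m_0)-P'(m_0)(m_x-m_0).$$
Since $m_{tx}=m_0+t(m_x-m_0)$ for $0\le t\le1$, differentiating $QP(m_{tx})=h(tx)$ at $t=0$ gives $QP'(m_0)(m_x-m_0)=0$. Thus $Q\psi=h$. By Eq. 3.4, the Lipschitz constant of $\psi$ on $r\mathbb B$ is at most
$$2\sup\big\{\|P'(m)-P'(m_0)\|\ \big|\ m\in\Delta,\ \|m-m_0\|\le2r\big\},$$
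which tends to zero with $r$. This proves (i).

For (ii), apply Theorem 3.2 to each partial derivative $\nabla h(\cdot)e_\gamma$. We obtain liftings $u_\gamma(x)=P_\gamma(m_x)$ on $\mathbb B$ whose suprema and Lipschitz constants have a common bound $\lambda$. We integrate them along a path that switches on the coordinates of $x$ in decreasing order of size.

Fix an even $C^\infty$ function $\chi$ that vanishes on $[0,1]$, is nondecreasing on $[1,2]$, and equals one on $[2,\infty)$. Put $\kappa(s):=s^2\chi'(s)$. For $\|x\|<1$ define
$$(S_tx)_\gamma:=x_\gamma\chi(x_\gamma/t)\quad(t>0),\qquad S_0x:=x,\qquad w_\gamma(t,x):=u_\gamma(S_tx).$$
The mappings $S_t$ have the common Lipschitz constant $c:=\sup|(s\chi(s))'|$. For fixed $x$, the path $t\mapsto S_tx$ is continuous on $[0,\infty)$ and vanishes for $t\ge1$, so it is uniformly continuous.

Near any $(t,x)$ with $t>0$, all but finitely many coordinates of $S_tx$ vanish identically. The positive and negative parts of the remaining ones are smooth in $(t,x)$, because $\chi$ vanishes near zero. Hence $(t,x)\mapsto m_{S_tx}$ is $C^1$ for $t>0$. By Eq. 3.4 the same holds for $w_\gamma$, and $\|\nabla_xw_\gamma\|\le c\lambda$.

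Define $\psi:=\sum_\gamma\psi_\gamma$, where
$$\psi_\gamma(x):=\int_0^\infty\kappa(x_\gamma/t)\,w_\gamma(t,x)\,dt=x_\gamma\int_1^2\chi'(r)\,w_\gamma(|x_\gamma|/r,x)\,dr.\tag{3.7}$$
We have $\int_0^\infty|\kappa(x_\gamma/t)|\,dt=|x_\gamma|$ and $\partial_t(S_tx)_\gamma=-\kappa(x_\gamma/t)$. Thus the series converges absolutely, and
$$Q\psi(x)=-\int_0^\infty\frac d{dt}h(S_tx)\,dt=h(x).$$

It remains to prove that $\psi$ is $C^1$. Where $x_\gamma\ne0$, differentiation of the first integral in Eq. 3.7 gives
$$\nabla\psi_\gamma(x)v=v_\gamma\,p_\gamma(x)+x_\gamma H_\gamma(x)v,\tag{3.8}$$
with
$$p_\gamma(x):=\int_1^2\frac{\kappa'(r)}r\,w_\gamma(|x_\gamma|/r,x)\,dr,\qquad H_\gamma(x):=\int_1^2\chi'(r)\,(\nabla_xw_\gamma)(|x_\gamma|/r,x)\,dr.$$
Where $x_\gamma=0$, the second integral in Eq. 3.7 shows that $\psi_\gamma$ is differentiable with $\nabla\psi_\gamma(x)v=v_\gamma u_\gamma(x)$. Since $\int_1^2\kappa'(r)r^{-1}dr=1$, Eq. 3.8 holds there too, with the same formula for $p_\gamma$ and with $H_\gamma(x):=0$.

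The family $(p_\gamma)$ is uniformly bounded. It is equicontinuous at each $x$, because for $1\le r\le2$ we have
$$\big\|w_\gamma(|x'_\gamma|/r,x')-w_\gamma(|x_\gamma|/r,x)\big\|\le c\lambda\|x'-x\|+\lambda\sup_{|t-t'|\le\|x'-x\|}\|S_{t'}x-S_tx\|.$$
Each mapping $x\mapsto x_\gamma H_\gamma(x)$ has norm at most $c\lambda|x_\gamma|$ and is continuous. Their sum is continuous as well, since at $x'$ the terms outside a finite set $J$ contribute at most $c\lambda\big(\sum_{\gamma\notin J}|x_\gamma|+\|x'-x\|\big)$.

Consequently $D(x)v:=\sum_\gamma\nabla\psi_\gamma(x)v$ defines a norm-continuous family of bounded operators. Termwise integration, justified by Eq. 3.8, yields
$$\psi(x+v)-\psi(x)=\int_0^1D(x+tv)v\,dt.$$
Thus $\psi$ is $C^1$. Subtracting the operator $\nabla\psi(0)$, whose range lies in $\ker Q$, completes the proof of (ii).

For (iii), write $h(x)=\sum_{k\ge2}H_k(x,\dots,x)$ and lift each vector $H_k(e_{\gamma_1},\dots,e_{\gamma_k})$. Multilinear extension gives liftings of the $H_k$ with norms at most $c_Q\|H_k\|$. The resulting power series is the required $\psi$. □

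## 4 Inverse Images as Direct Images

The liftings allow us to make $g$ linear by composing it with a metrically regular mapping. This treats the inverse images of all sets at once.

**Theorem 4.1** (existence of parametrizations) *Let $\bar y$ be a regular zero of a mapping $g\colon Y\to Z$ between arbitrary Banach spaces, and let $\omega$ be a Dini modulus. Assume that $g$ is $C^{2,\omega}$ near $\bar y$. Then there are a bounded linear surjection $Q\colon\ell_1(\Gamma)\to Z$, an open neighborhood $U$ of $0$ in $\ell_1(\Gamma)$, and a mapping $f\colon U\to Y$, strictly differentiable at $0$ with surjective derivative, such that*
$$f(0)=\bar y\qquad\text{and}\qquad g(f(x))=Qx\quad\text{for all }x\in U.\tag{4.1}$$
*For every $\Theta\subset Z$ containing $0$, the restriction $f\colon U\cap Q^{-1}(\Theta)\to g^{-1}(\Theta)$ is metrically regular around $0$. In particular, $g^{-1}(0)$ has a strictly differentiable parametrization at $\bar y$.*

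*The mapping $f$ and the parametrization can be chosen $C^1$ if $g$ is $C^{3,\omega}$ near $\bar y$, and analytic if $g$ is analytic near $\bar y$.*

*Proof* Choose a linear surjection $q\colon\ell_1(\Gamma)\to Y$ with $\|q\|\le1$, and put
$$Q:=\nabla g(\bar y)q,\qquad h(u):=g(\bar y+qu)-Qu.$$
Theorem 3.3 with $W=\ell_1(\Gamma)$ gives a lifting $\psi$ of $h$ in the appropriate class. The mapping $\Phi(u):=u+\psi(u)$ fixes the origin, has the identity as its strict derivative there, and satisfies $Q\Phi(u)=g(\bar y+qu)$.

By the inverse mapping theorem, $f(x):=\bar y+q\Phi^{-1}(x)$ is defined near $0$ and belongs to the same class. It satisfies Eq. 4.1, and $\nabla f(0)=q$. The Lyusternik–Graves theorem shows that $f\colon U\to Y$ is metrically regular around $0$.

If $y\in g^{-1}(\Theta)$, then Eq. 4.1 gives $f^{-1}(y)\subset Q^{-1}(\Theta)$. The regularity estimate therefore passes to the restriction. For $\Theta=\{0\}$ we obtain a parametrization by an open subset of the Banach space $\ker Q$. □

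As in [6], call a set a *$C^k$ submanifold* near a point if a local $C^k$ diffeomorphism of the ambient space carries it onto a relatively open subset of a closed linear subspace. The subspace need not be complemented.

**Corollary 4.2** (regular value theorem without complements) *If $\bar y$ is a regular zero of $g\colon\ell_1(\Gamma)\to Z$, and $g$ is $C^{3,\omega}$ near $\bar y$ for a Dini modulus $\omega$, then $g^{-1}(0)$ is a $C^1$ submanifold near $\bar y$, modelled on $\ker\nabla g(\bar y)$.*

*Proof* Take $q$ to be the identity in the preceding proof. Then $f$ is a local $C^1$ diffeomorphism. □

## 5 Inequalities for $L_1$-Valued Functions

Here $L$ denotes any space $L_1(\nu)$ with $\nu$ a $\sigma$-finite measure, and $D_n:=\{-1,1\}^n$ carries the uniform probability. The first inequality says that vectors which barely increase the norm of $u$ have a small signed average.

**Lemma 5.1** (roughness of the $L_1$ norm) *For $u,w_1,\dots,w_m\in L$ and uniformly distributed $b\in D_m$ we have*
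$$\mathbb E\Big\|\frac1m\sum_jb_jw_j\Big\|\le\frac1m\sum_j\Big(\frac{\|u+w_j\|+\|u-w_j\|}2-\|u\|\Big)+\frac{\|u\|}{\sqrt m}.$$

*Proof* By integration it suffices to consider scalars. Let $w_j'$ be the truncation of $w_j$ to $[-|u|,|u|]$. The Cauchy–Schwarz inequality gives $\mathbb E|\sum_jb_jw_j'|\le\sqrt m\,|u|$. Moreover,
$$|w_j-w_j'|=\max\{|w_j|-|u|,0\}=\tfrac12\big(|u+w_j|+|u-w_j|\big)-|u|.$$
The triangle inequality completes the proof. □

For $F\colon D_n\to L$, let $\xi^{(i)}$ be $\xi$ with its $i$th sign changed, and put
$$I(F):=\frac12\sum_{i=1}^n\mathbb E\big\|F(\xi)-F(\xi^{(i)})\big\|.$$
For $|t|\le1$, the *noise operator* is $T_tF(a):=\mathbb EF(a_1\eta_1,\dots,a_n\eta_n)$, where the $\eta_i$ are independent signs with mean $t$. It is a contraction in the $L_1$ norm and multiplies Walsh functions of degree $k$ by $t^k$.

We use two classical facts about a set $A\subset D_n$ of measure $\mu>0$:
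$$I(\mathbf 1_A)\ge\mu\log_2(1/\mu),\qquad\|T_s\mathbf 1_A\|_2\le\mu^{1/(1+s^2)}\quad(0\le s\le1).\tag{5.1}$$
The first is Harper's edge-isoperimetric inequality, and the second is a case of Bonami's hypercontractive inequality; see [16, Chapters 2 and 9].

**Lemma 5.2** (third differences of the noise operator) *Let $R_t:=T_{2t}-2T_t+2T_{-t}-T_{-2t}$. Every $F\colon D_n\to L$ satisfies*
$$\int_0^{1/2}\mathbb E\|R_tF(a)\|\,\frac{dt}{t^3}\le28\,I(F).$$

*Proof* By Fubini's theorem we may assume that $F$ is scalar. Then $F=\min F+\int_{\min F}^{\max F}\mathbf 1_{\{F>r\}}\,dr$ and $I(F)=\int I(\mathbf 1_{\{F>r\}})\,dr$. Since $R_t$ annihilates constants, it suffices to treat $F=\mathbf 1_A$. Passing to the complement if necessary, we may assume that $0<\mu\le1/2$.

Put $s:=(\log_2(1/\mu))^{-1/2}\le1$. By Eq. 5.1,
$$\|T_s\mathbf 1_A\|_2\le\mu^{1-s^2}=2\mu.$$
On degree $k$, the multiplier of $R_t$ is $(2^k-2)(1-(-1)^k)t^k$. It vanishes for $k\le2$, and for $2t\le s$ its absolute value is at most $2(2t/s)^3s^k$. Parseval's identity gives
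$$\|R_t\mathbf 1_A\|_1\le\|R_t\mathbf 1_A\|_2\le32\mu t^3/s^3\qquad(0<t\le s/2).$$
For the remaining $t$ we use $\|R_t\mathbf 1_A\|_1\le6\mu$. The integral is therefore at most $16\mu/s^2+12\mu/s^2=28\mu\log_2(1/\mu)$, and Eq. 5.1 finishes the proof. □

Given a modulus $\omega$, define the odd function $\theta$ by
$$\theta(0)=\theta'(0)=0,\qquad\theta''(t)=\operatorname{sgn}(t)\,\omega(|t|).\tag{5.2}$$
Subadditivity and monotonicity of $\omega$ give $|\theta''(t)-\theta''(t')|\le2\omega(|t-t'|)$.

**Lemma 5.3** (divergence for non-Dini moduli) *Suppose that $\omega$ is not a Dini modulus. Let $\rho>0$ and $s_n\to0$. Assume that $F_n\colon D_n\to L$ and functionals $z^*_{n,a}\in L^*$ of norm at most one satisfy*
$$z^*_{n,a}\big(F_n(\xi)\big)=\theta\big(s_n+\rho\langle a,\xi\rangle/n\big)\qquad\text{for all }a,\xi\in D_n.$$
*Then $I(F_n)\to\infty$.*

*Proof* The number $z^*_{n,a}(T_tF_n(a))=\mathbb E\theta\big(s_n+\frac\rho n\sum_i\eta_i\big)$ does not depend on $a$. It tends to $\theta(\rho t)$ by the law of large numbers. For $r>0$ we have
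$$\theta(2r)-2\theta(r)=\int_0^r\!\!\int_0^r\theta''(u+v)\,du\,dv\ge\tfrac12r^2\omega(r).$$
Since $\theta$ is odd, it follows that $\liminf_n\mathbb E\|R_tF_n(a)\|\ge\rho^2t^2\omega(\rho t)$. By Lemma 5.2 and Fatou's lemma,
$$28\liminf_{n\to\infty}I(F_n)\ge\rho^2\int_0^{1/2}\frac{\omega(\rho t)}t\,dt=\infty.\qquad\square$$

## 6 Level Sets Without Parametrizations

All our counterexamples belong to one family. Let $K:=[-1,1]^{\mathbb N}$ with the product topology, and fix a linear surjection $Q\colon\ell_1\to C(K)$ with $\|Q\|\le1$. For $\varphi\in C^1(\mathbb R)$ define
$$h_\varphi(x)(a):=\varphi(\langle a,x\rangle),\qquad g_\varphi(x,y):=Qy-h_\varphi(x),\qquad M_\varphi:=g_\varphi^{-1}(0).\tag{6.1}$$
Here $g_\varphi$ maps $\ell_1\times\ell_1\cong\ell_1$ into the separable space $C(K)$, and its derivative is surjective everywhere. For $\varphi\in C^k(\mathbb R)$ we have
$$\nabla^kh_\varphi(x)(v_1,\dots,v_k)(a)=\varphi^{(k)}(\langle a,x\rangle)\prod_{i=1}^k\langle a,v_i\rangle.$$
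Thus $g_\varphi$ is locally $C^{k,\omega}$ or $C^\infty$ whenever $\varphi$ is. It is analytic near points with $x=0$ if $\varphi$ is analytic near $0$.

We say that a mapping $F$ from a ball $r\mathbb B\subset\ell_1$ into an $L_1$ space $L$ *represents* $\varphi$ if there are functionals $z_a^*\in L^*$ of norm at most one such that
$$z_a^*(F(x))=\varphi(\langle a,x\rangle)\qquad\text{for all }a\in K,\ x\in r\mathbb B.\tag{6.2}$$

**Proposition 6.1** (from parametrizations to representations) *If $M_\varphi$ has a strictly differentiable parametrization $f$ at some point, then $\varphi$ is represented on some ball by a Lipschitz mapping $F$. If $f$ is $C^1$, or has a uniformly continuous derivative near $0$, then $F$ can be chosen with the same property.*

*Proof* Write $f=(f_1,f_2)$ and $f(0)=(x_0,y_0)$. The mapping $h_\varphi$ is locally Lipschitz and $Q$ is open. Hence, for $e\in\mathbb B$ and small $t>0$, there is $y_t$ with $(x_0+te,y_t)\in M_\varphi$ and $\|y_t-y_0\|\le Ct$. Metric regularity gives $p_t$ with $f_1(p_t)=x_0+te$ and $\|p_t\|\le C't$, where $C'$ does not depend on $e$ or $t$.

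It follows that $\nabla f_1(0)(p_t/t)\to e$. Thus the closure of $\nabla f_1(0)(C'\mathbb B)$ contains $\mathbb B$, and the usual open mapping argument shows that $\nabla f_1(0)$ is onto $\ell_1$. Let $J$ be a bounded linear right inverse. By the inverse mapping theorem,
$$\psi:=f_2\circ J\circ(f_1\circ J)^{-1}$$
is defined and Lipschitz near $x_0$, and it inherits either additional property of $f$. Since $(x,\psi(x))\in M_\varphi$, we have $Q\psi=h_\varphi$.

Choose a finitely supported $x_1$ close to $x_0$, and identify the coordinates outside its support with $\mathbb N$. For small $x$ and for $a$ supported on these coordinates, put $F(x):=\psi(x_1+x)$ and $z_a^*(y):=(Qy)(a)$. Then Eq. 6.2 holds. □

**Theorem 6.2** (necessity of the Dini condition) *Let $\omega$ be a modulus that is not Dini, let $\theta$ be given by Eq. 5.2, and let $\varphi$ be a primitive of $\theta$. The following assertions hold:*

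(i) *The mapping $g_\theta$ is locally $C^{2,\omega}$, but $M_\theta$ has no strictly differentiable parametrization at any point.*

(ii) *The mapping $g_\varphi$ is locally $C^{3,\omega}$, but $M_\varphi$ has no $C^1$ parametrization at any point.*

*Proof* The smoothness assertions were verified above. If $M_\theta$ had a strictly differentiable parametrization, Proposition 6.1 would give a $\lambda$-Lipschitz mapping $F$ representing $\theta$ on a ball $\rho\mathbb B$. The functions $F_n(\xi):=F(\rho\xi/n)$ satisfy $I(F_n)\le\lambda\rho$. This contradicts Lemma 5.3 with $s_n=0$ and proves (i).

If (ii) fails, then $\varphi$ is represented on a ball $3\rho\mathbb B$ by a $C^1$ mapping $F$ with a Lipschitz constant $\lambda>0$. Fix $n$ and write $\ell_1=\ell_1^n\times\ell_1$. For $\|v\|\le\rho$, define a function $\Psi(v)$ on $D_n$ by
$$\Psi(v)(\xi):=F(\rho\xi/n,v).$$
Let $S$ send a function $G$ on $D_n$ to the family $\big(\frac12(G(\xi)-G(\xi^{(i)}))\big)_{i,\xi}$. We regard $S$ as a linear operator into an $L_1$ space, normalized so that $\|SG\|=I(G)$. Then $0\le\|S\Psi(v)\|\le\lambda\rho$.

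Ekeland's principle gives $\bar v$ with $\|\bar v\|\le\rho/2$ such that
$$\|S\Psi(v)\|\le\|S\Psi(\bar v)\|+2\lambda\|v-\bar v\|\qquad\text{for all }v\in\rho\mathbb B.$$
Put $u:=S\Psi(\bar v)$ and $w_j:=S\nabla\Psi(\bar v)e_j$. By Fréchet differentiability, there is a single $\tau>0$ for which
$$\|u\pm\tau w_j\|\le\|u\|+3\lambda\tau\qquad\text{for all }j\in\mathbb N.$$

Choose $m$ with $\|u\|/\sqrt m\le\lambda\tau$. Then choose a set $E$ of $m$ indices with $\sum_{j\in E}|\bar v_j|\le1/n$. Lemma 5.1, applied to $u$ and $(\tau w_j)_{j\in E}$, provides signs $(b_j)_{j\in E}$ such that
$$\Big\|\frac1m\sum_{j\in E}b_jw_j\Big\|\le4\lambda.$$
Extend $b$ by zero, and define
$$F_n(\xi):=\nabla F(\rho\xi/n,\bar v)(0,b/m),\qquad s_n:=\langle b,\bar v\rangle.$$
Then $I(F_n)\le4\lambda$ and $|s_n|\le1/n$. Differentiating Eq. 6.2 and using $\langle b,b/m\rangle=1$, we get
$$z^*_{(a,b)}\big(F_n(\xi)\big)=\theta\big(s_n+\rho\langle a,\xi\rangle/n\big)\qquad\text{for all }a,\xi\in D_n.$$
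Since $n$ was arbitrary, this again contradicts Lemma 5.3. □

Theorems 4.1 and 6.2 together give the exact thresholds.

**Corollary 6.3** (sharp smoothness thresholds) *For a modulus $\omega$, the following are equivalent:*

(a) *$\omega$ is a Dini modulus.*

(b) *The zero set of every locally $C^{2,\omega}$ mapping between Banach spaces has a strictly differentiable parametrization at each regular zero.*

(c) *The zero set of every locally $C^{3,\omega}$ mapping between Banach spaces has a $C^1$ parametrization at each regular zero.*

The proof of Theorem 6.2(ii) passed from $\varphi$ to $\varphi'$ once. When $F$ is uniformly smooth, a similar step can be repeated indefinitely. Here $F\colon r\mathbb B\to L$ is called *uniformly smooth* if
$$\beta(\tau):=\sup\big\{\|F(x+v)+F(x-v)-2F(x)\|\ \big|\ x\pm v\in r\mathbb B,\ \|v\|\le\tau\big\}=o(\tau)$$
as $\tau\downarrow0$. This holds whenever $\nabla F$ is uniformly continuous.

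**Theorem 6.4** (Cauchy estimates for uniformly smooth representations) *Let $\varphi\in C^\infty(\mathbb R)$ be represented on $r\mathbb B$ by a uniformly smooth mapping $F$ with $\|F\|\le A$. Then, for every integer $k\ge0$ and every $\delta>0$ with $k\delta<r$,*
$$|\varphi^{(k)}(t)|\le A\delta^{-k}\qquad\text{whenever }|t|\le r-k\delta.\tag{6.3}$$
*In particular, $\varphi$ is analytic near $0$.*

*Proof* We use induction on $k$, simultaneously for all data. For $k=0$, take $a=e_1$ and $x=te_1$ in Eq. 6.2.

Let $k\ge1$. Fix $n$, put $\tau:=\delta/n$ and $m:=n^4$, and write $\ell_1=\ell_1^m\times\ell_1$. Let $V_0=0,V_1,\dots,V_n$ be the random walk in $\ell_1^m$ with independent steps uniformly distributed on $\{\pm\tau e_j\mid j\le m\}$. For $\|w\|\le r-\delta$ and $b\in D_m$, define
$$d_j(v,w):=\tfrac12\big(F(v+\tau e_j,w)-F(v-\tau e_j,w)\big),$$
$$\widetilde F(w)(b):=\frac1\delta\sum_{s=0}^{n-1}\mathbb E\Big[\frac1m\sum_{j=1}^mb_j\,d_j(V_s,w)\Big].$$
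The mapping $\widetilde F$ takes values in the $L_1$ space $L_1(D_m;L)$. It is uniformly smooth, since each of its finitely many components is a finite linear combination of mappings $F(v,\cdot)$.

The vectors $F(v,w)\pm d_j(v,w)$ differ from $F(v\pm\tau e_j,w)$ by at most $\beta(\tau)/2$. Apply Lemma 5.1 conditionally on $V_s$, with $b$ uniform and independent of the walk. This gives
$$\mathbb E\Big\|\frac1m\sum_jb_jd_j(V_s,w)\Big\|\le\mathbb E\|F(V_{s+1},w)\|-\mathbb E\|F(V_s,w)\|+\frac{\beta(\tau)}2+\frac A{\sqrt m}.$$
Summing over $s$, we obtain
$$\|\widetilde F(w)\|\le A_n:=\frac1\delta\Big(A+\frac{n\beta(\delta/n)}2+\frac An\Big),\qquad\text{where }A_n\to\frac A\delta.\tag{6.4}$$

The functionals $G\mapsto\mathbb E\,z^*_{(b,a)}(G(b))$ on $L_1(D_m;L)$ have norm at most one. Since $b_j=\pm1$, Eq. 6.2 shows that with these functionals $\widetilde F$ represents, on $(r-\delta)\mathbb B$, the $C^\infty$ function
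$$\varphi_n(t):=\frac1n\sum_{s=0}^{n-1}\mathbb E\,\frac{\varphi(t+\langle b,V_s\rangle+\tau)-\varphi(t+\langle b,V_s\rangle-\tau)}{2\tau}.$$
We have $|\langle b,V_s\rangle|\le\delta$ and $\mathbb E\langle b,V_s\rangle^2=s\tau^2\le\delta^2/n$. Hence $\varphi_n^{(k-1)}(t)\to\varphi^{(k)}(t)$ for every $t$.

The induction hypothesis gives $|\varphi_n^{(k-1)}(t)|\le A_n\delta^{1-k}$ for $|t|\le r-k\delta$. Letting $n\to\infty$ and using Eq. 6.4 proves Eq. 6.3. Finally, the choice $\delta=r/(2k)$ yields $|\varphi^{(k)}|\le A(2e/r)^kk!$ on $[-r/2,r/2]$, which implies analyticity near $0$. □

**Corollary 6.5** (uniformly smooth parametrizations force analyticity) *Let $\varphi\in C^\infty(\mathbb R)$ with $\varphi(0)=0$. The following are equivalent:*

(a) *At some point, $M_\varphi$ has a parametrization whose derivative is uniformly continuous near $0$.*

(b) *$\varphi$ is analytic near $0$.*

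(c) *$M_\varphi$ has an analytic parametrization at the origin.*

*In particular, let $\varphi(t)=e^{-1/t^2}$ for $t\ne0$. Then the zero set of the $C^\infty$ mapping $g_\varphi$ is a $C^1$ submanifold near each of its points. It has no $C^2$ parametrization at any point and is nowhere a $C^2$ submanifold.*

*Proof* Proposition 6.1 and Theorem 6.4 give (a)⇒(b), Theorem 4.1 gives (b)⇒(c), and (c)⇒(a) is clear. For the stated $\varphi$, the $C^1$ assertion is Corollary 4.2. A $C^2$ parametrization would have a locally Lipschitz derivative, contrary to (a)⇒(b). The inverse of a $C^2$ submanifold chart, restricted to the model subspace, would be such a parametrization. □

**Remark 6.6** (scope of the results) Proposition 6.1 uses the regularity estimate only with $x=0$. The negative results therefore remain true if Definition 2.1 is weakened to metric regularity *at* the reference point, the assumption used in [13] for Fréchet and Hölder normals. Theorem 4.1 provides regularity *around* the point, so both versions have the same thresholds.

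These thresholds are sharp for the class of all Banach spaces, and already for the ambient space $\ell_1$. In Hilbert spaces every closed subspace is complemented and no derivatives are lost. We do not determine the thresholds for other individual ambient spaces, such as $\ell_p$ with $1<p<\infty$ and $p\ne2$.

## References

1. Bartle, R.G., Graves, L.M.: Mappings between function spaces. Trans. Am. Math. Soc. **72**, 400–413 (1952)
2. Blot, J.: Rank theorem in infinite dimension and Lagrange multipliers. arXiv:1710.02054 (2017)
3. Butzer, P.L.: Linear combinations of Bernstein polynomials. Can. J. Math. **5**, 559–567 (1953)
4. Dontchev, A.L.: A local selection theorem for metrically regular mappings. J. Convex Anal. **11**, 81–94 (2004)
5. Ekeland, I., Séré, É.: A local surjection theorem with continuous inverse in Banach spaces. Rend. Lincei Mat. Appl. **35**, 1–15 (2024)
6. Glöckner, H.: Fundamentals of submersions and immersions between infinite-dimensional manifolds. arXiv:1502.05795 (2015)
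7. Godefroy, G., Kalton, N.J.: Lipschitz-free Banach spaces. Stud. Math. **159**, 121–141 (2003)
8. Holtz, O., Nazarov, F., Peres, Y.: New coins from old, smoothly. Constr. Approx. **33**, 331–363 (2011)
9. Kaballo, W.: Lifting-Sätze für Vektorfunktionen und $(\varepsilon L)$-Räume. J. Reine Angew. Math. **309**, 55–85 (1979)
10. Khot, S., Naor, A.: Nonembeddability theorems via Fourier analysis. Math. Ann. **334**, 821–852 (2006)
11. Leach, E.B., Whitfield, J.H.M.: Differentiable functions and rough norms on Banach spaces. Proc. Am. Math. Soc. **33**, 120–126 (1972)
12. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
13. Mordukhovich, B.S., Nam, N.M., Wang, B.: Metric regularity of mappings and generalized normals to set images. Set-Valued Var. Anal. **17**, 359–387 (2009)
14. Mordukhovich, B.S., Wang, B.: Restrictive metric regularity and generalized differential calculus in Banach spaces. Int. J. Math. Math. Sci. **2004**(50), 2653–2680 (2004)
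15. Nacu, Ş., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. **15**, 93–115 (2005)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, New York (2014)
17. Ryan, R.A.: Holomorphic mappings on $\ell_1$. Trans. Am. Math. Soc. **302**, 797–811 (1987)
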